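# A short convergence proof for a first-order framework for optimization with orthogonality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu, Chen, and Yuan introduced a framework for optimization on the Stiefel manifold that alternates a function value reduction step with a correction step. Their objective is an orthogonally invariant function plus a linear one, with Hessian bounded by $\rho$ on a ball containing the manifold. They proved that every accumulation point of the iterates is first-order stationary. They also proved that the reduction step can be carried out by gradient reflection (GR) or gradient projection (GP) with a fixed step size below $1/\rho$, or by columnwise block coordinate descent (CBCD) with suitable inexact column updates. We give a short, self-contained proof of these results under the same assumptions. One elementary inequality between orthogonal projectors handles all three algorithms. It reproduces the original decrease constants for GR and GP, and for CBCD with $p$ columns it improves a factor $p-1$ in the constant to $\sqrt{p-1}$.

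**Key words.** orthogonality constraint, Stiefel manifold, gradient reflection, gradient projection, block coordinate descent

**AMS subject classifications.** 65K05, 90C26, 90C30

## 1. Introduction

This paper concerns the problem

$$
\min_{X\in\mathbb R^{n\times p}} f(X)\qquad\text{s.t.}\qquad X^\top X=I_p, \tag{1.1}
$$

where $p\le n$. Its feasible set is the Stiefel manifold $\mathcal S_{n,p}$. We work under the hypotheses of Gao, Liu, Chen, and Yuan [6].

**Assumption 1.1.**

(i) The function $f$ is twice differentiable, and $\rho:=\sup\{\|\nabla^2f(X)\|_2 : \|X\|_{\rm F}^2<p+1\}$ is finite.

(ii) One has $f(X)=h(X)+\operatorname{tr}(G^\top X)$, where $h(XQ)=h(X)$ for all $X$ and all $Q\in\mathcal S_{p,p}$, and $\nabla h(X)=H(X)X$ with $H(X)$ symmetric.

A basic example is $f(X)=\frac12\operatorname{tr}(X^\top AX)+\operatorname{tr}(G^\top X)$ with $A$ symmetric.

### 1.1. Overview of existing results

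The main result of [6] has two parts. The framework converges in the sense that all its accumulation points are stationary [6, Theorem 4.2], and GR, GP, and CBCD belong to the framework [6, Lemmas 3.2, 3.3, 3.6, and 3.8]. Most of the work is in the second part. GR is analyzed through a singular value decomposition, and GP by comparison with GR. CBCD requires a recursion for the square roots of the successive function value reductions. A further, entrywise estimate is proved for the correction step.

Wang, Gao, and Liu [9] treat general smooth objectives with a different correction step. They quote [6] for the three reduction steps, and they use the same entrywise argument for the correction. GR and GP also appear in the smoothing methods of [11]. Projection steps have been analyzed on proximally smooth sets [1] and on compact matrix manifolds [4]. Block coordinate methods have been studied on products of manifolds [7] and with row updates on the Stiefel manifold [10]. In CBCD, by contrast, the blocks are columns coupled by the constraint.

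### 1.2. Contributions

We prove both parts from first principles, in Theorem 4.1. The proof rests on one observation: the distance from a matrix to a subspace changes little when the subspace moves a little (Lemma 3.1). For GR and GP, the columns of the gradient step lie in a subspace close to the range of the current iterate. For CBCD, each column of the gradient nearly lies in such a subspace. In every case the projected gradient is therefore bounded by a multiple of the step length.

This removes the singular value analysis of GR, the comparison of GP with GR, and the recursion for CBCD. The entrywise estimate for the correction step is not needed either, although it has a short proof (Remark 2.4).

The ingredients are known. The trace computation in Lemma 3.1 expresses the classical symmetry of principal angles [3], and a form of it is used for GR in [6, (3.4)]. Identity (2.3) is a standard reason for the optimality of the polar factor; cf. [5, 8]. From [6] we keep the descent estimate for GR and GP, the reduction of a column update to the case $p=1$, and the final telescoping argument. Our treatment of a CBCD sweep follows the Euclidean argument of Beck and Tetruashvili [2], which Lemma 3.1 carries over to coupled columns. The contribution is the resulting common proof, together with the better CBCD constant. No result from these papers is assumed.

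### 1.3. Organization

Section 2 describes the framework and treats the correction step. Section 3 verifies the reduction step for the three algorithms. Section 4 proves the main theorem, and section 5 concludes.

### 1.4. Notation

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and use $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The pseudoinverse of $A$ is $A^\dagger$. The $i$th column of $X$ is $X_i$, and $X_{i,x}$ is obtained from $X$ by replacing this column with $x$. Finally,

$$
c(X):=(I-XX^\top)\nabla f(X),\qquad \theta:=\|G\|_2,\qquad M:=\rho+\theta .
$$

Assumption 1.1 is in force throughout.

## 2. The first-order framework

### 2.1. Optimality condition

**Definition 2.1.** A point $X\in\mathcal S_{n,p}$ is *first-order stationary* if $\langle Y,\nabla f(X)\rangle\ge0$ for every tangent vector $Y$, that is, whenever $X^\top Y$ is skew-symmetric.

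**Lemma 2.2.** *If $X\in\mathcal S_{n,p}$, $c(X)=0$, and $S:=X^\top\nabla f(X)$ is symmetric, then $X$ is first-order stationary.*

*Proof.* We have $\nabla f(X)=XS$. Hence $\langle Y,\nabla f(X)\rangle=\langle X^\top Y,S\rangle$, which vanishes when $X^\top Y$ is skew-symmetric. ∎

### 2.2. Correction step and algorithm framework

The framework of [6] is as follows. We omit its stopping test, so that the sequence of iterates is infinite.

> **Algorithm 1.** Fix $C_1>0$ and $X^0\in\mathcal S_{n,p}$. For $k=0,1,\dots$:
>
> 1. *Reduction.* Find $\bar X\in\mathcal S_{n,p}$ with
> $$f(X^k)-f(\bar X)\ge C_1\|c(X^k)\|^2. \tag{2.1}$$
> 2. *Correction.* With a singular value decomposition $\bar X^\top G=U\Lambda T^\top$, set
> $$X^{k+1}=\begin{cases}\bar X&\text{if }\bar X^\top G\text{ is symmetric},\\ -\bar XUT^\top&\text{otherwise}.\end{cases} \tag{2.2}$$

We will use the following identity twice. If $Y,Z\in\mathcal S_{m,p}$ and $S$ is symmetric positive semidefinite, then

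$$
2\langle YS,\,Y-Z\rangle=\|(Y-Z)S^{1/2}\|^2\ge0. \tag{2.3}
$$

Indeed, both sides of the equality expand to $2\operatorname{tr}S-2\operatorname{tr}(SY^\top Z)$.

**Lemma 2.3.** *The point $X^{k+1}$ is feasible, $(X^{k+1})^\top\nabla f(X^{k+1})$ is symmetric, and $f(X^{k+1})\le f(\bar X)$.*

*Proof.* Since $X^\top\nabla f(X)=X^\top H(X)X+X^\top G$, the symmetry claim amounts to the symmetry of $(X^{k+1})^\top G$. This settles the first case of (2.2).

In the second case, put $Q=-UT^\top$ and $S=T\Lambda T^\top$, so that $\bar X^\top G=-QS$. Then $X^{k+1}=\bar XQ$ is feasible and $(X^{k+1})^\top G=-S$ is symmetric. By the invariance of $h$ and (2.3),

$$
f(\bar X)-f(X^{k+1})=\langle QS,\,Q-I\rangle=\tfrac12\|(Q-I)S^{1/2}\|^2\ge0. \qquad∎
$$

*Remark 2.4.* The estimate [6, (2.10)] is not used below, but it follows at once. It is trivial in the first case of (2.2). In the second, let $E=(I-Q)S=\bar X^\top G+S$. Since $\|S\|_2\le\theta$,

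$$
\|\bar X^\top\nabla f(\bar X)-\nabla f(\bar X)^\top\bar X\|^2=\|E-E^\top\|^2\le4\theta\|(I-Q)S^{1/2}\|^2=8\theta\bigl(f(\bar X)-f(X^{k+1})\bigr).
$$

## 3. Algorithms for the reduction step

Write $X$ for $X^k$. The lemmas of this section use only two properties of $f$:

$$
\|\nabla f(Y)-\nabla f(Z)\|\le\rho\|Y-Z\|\qquad\text{if }\|Y\|^2,\|Z\|^2\le p, \tag{3.1}
$$

$$
\|\nabla f(Y)\|_2\le M\qquad\text{if }Y\in\mathcal S_{n,p}. \tag{3.2}
$$

The first is the mean value inequality. The second is stated in [6, (3.5)], and we prove it as follows. Differentiating the invariance of $h$ gives $\nabla h(YQ)=\nabla h(Y)Q$. Take $Q=I-2uu^\top$ with $u$ a unit vector. By (3.1),

$$
2\|\nabla h(Y)u\|=\|\nabla h(Y)-\nabla h(YQ)\|\le\rho\|Y-YQ\|=2\rho .
$$

Thus $\|\nabla h(Y)\|_2\le\rho$, and (3.2) follows.

For each algorithm we will find constants $a,b>0$ such that

$$
f(X)-f(\bar X)\ge a\|\bar X-X\|^2\qquad\text{and}\qquad\|\bar X-X\|\ge b\|c(X)\|. \tag{3.3}
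$$

This gives (2.1) with $C_1=ab^2$. The second inequality will always come from the next lemma.

**Lemma 3.1.** *Let $X\in\mathcal S_{n,p}$, and let $\Pi$ be an orthogonal projector on $\mathbb R^n$ of rank at most $p$. For every matrix $Z$ with $n$ rows,*

$$
\|(I-XX^\top)Z\|\le\|(I-\Pi)Z\|+\|(I-\Pi)X\|\,\|Z\|_2 . \tag{3.4}
$$

*If $\Pi=YY^\top$ with $Y\in\mathcal S_{n,p}$, then $\|(I-\Pi)X\|\le\|Y-X\|$.*

*Proof.* Split $Z=(I-\Pi)Z+\Pi Z$. Then (3.4) follows from the triangle inequality and

$$
\|(I-XX^\top)\Pi\|^2=\operatorname{rank}\Pi-\|\Pi X\|^2\le p-\|\Pi X\|^2=\|(I-\Pi)X\|^2 .
$$

For the last claim, note that $(I-\Pi)X=(I-\Pi)(X-Y)$. ∎

### 3.1. Gradient-type methods

Fix $\tau>0$ with $\tau\rho<1$, and let $V=X-\tau\nabla f(X)$. The two steps are

$$
\textbf{GR}:\ \ \bar X=\bigl(2V(V^\top V)^\dagger V^\top-I\bigr)X,\qquad\qquad \textbf{GP}:\ \ \bar X=RQ^\top,
$$

where $V=R\Sigma Q^\top$ is any reduced singular value decomposition, with $R\in\mathcal S_{n,p}$ and $Q\in\mathcal S_{p,p}$. The matrix $V$ may be rank deficient. Put $\kappa=2$ for GR and $\kappa=1$ for GP.

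**Lemma 3.2.** *Both steps give $\bar X\in\mathcal S_{n,p}$ and satisfy (3.3) with*

$$
a=\frac{\tau^{-1}-\rho}{2},\qquad b=\frac{\kappa}{\tau^{-1}+M}. \tag{3.5}
$$

*Proof.* Let $D=\bar X-X$. In both cases there is an orthogonal projector $\Pi$ of rank at most $p$ such that

$$
\Pi V=V,\qquad \kappa\|(I-\Pi)X\|\le\|D\|,\qquad\|\bar X-V\|\le\|X-V\|. \tag{3.6}
$$

- For GR, take $\Pi=V(V^\top V)^\dagger V^\top$. The matrix $2\Pi-I$ is orthogonal and fixes $V$. Hence $\bar X$ is feasible and $\|\bar X-V\|=\|X-V\|$. Also $D=-2(I-\Pi)X$.
- For GP, feasibility is clear, and $V=\bar XS$ with $S=Q\Sigma Q^\top$. Take $\Pi=\bar X\bar X^\top$. Then $\Pi V=V$, and the second relation is the last claim of Lemma 3.1. By (2.3), $\|X-V\|^2-\|\bar X-V\|^2=2\langle V,D\rangle\ge0$.

Squaring the last relation of (3.6) gives $\langle\nabla f(X),D\rangle\le-\|D\|^2/(2\tau)$. Integrating along the segment from $X$ to $\bar X$ and using (3.1), we get

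$$
f(\bar X)-f(X)\le\langle\nabla f(X),D\rangle+\tfrac\rho2\|D\|^2\le-a\|D\|^2 .
$$

Lemma 3.1 with $Z=V$, together with the first two relations of (3.6), gives

$$
\tau\|c(X)\|=\|(I-XX^\top)V\|\le\kappa^{-1}\|D\|\,\|V\|_2\le\kappa^{-1}(1+\tau M)\|D\|. \qquad∎
$$

### 3.2. CBCD method

The following is [6, Algorithm 2] in our notation.

> **Algorithm 2.** Fix $k_1,k_2>0$ and set $W^0=X$. For $i=1,\dots,p$, choose a unit vector $x^+$, orthogonal to all columns of $W^{i-1}$ other than the $i$th, such that $W^i:=W^{i-1}_{i,x^+}$ satisfies
> $$f(W^{i-1})-f(W^i)\ge k_1\|x^+-X_i\|^2,\qquad\|x^+-X_i\|\ge k_2\|c(W^{i-1})_i\|. \tag{3.7}$$
> Return $\bar X=W^p$.

Each $W^i$ is feasible by construction. We first show that (3.7) can be met, and then that it implies (3.3).

#### 3.2.1. The column update

Write $W=W^{i-1}$ and $g=\nabla f(W)_i$, and note that $W_i=X_i$. Let the columns of $N$ be an orthonormal basis of the orthogonal complement of the other $p-1$ columns of $W$. Define

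$$
\varphi(z)=f(W_{i,Nz}),\qquad y=N^\top X_i .
$$

Let $\bar y$ be the GR or GP step for $\varphi$ on $\mathcal S_{n-p+1,1}$ from $y$, and set $x^+=N\bar y$. When $v:=X_i-\tau NN^\top g$ is nonzero, this gives $x^+=2v(v^\top X_i)/\|v\|^2-X_i$ or $x^+=v/\|v\|$, respectively. These are the updates of [6, Lemma 3.6].

**Lemma 3.3.** *This $x^+$ is admissible in Algorithm 2, with $(k_1,k_2)$ equal to the pair $(a,b)$ of (3.5).*

*Proof.* The map $z\mapsto W_{i,Nz}$ is an affine isometry. It sends the unit sphere into $\mathcal S_{n,p}$ and the unit ball into $\{Y:\|Y\|^2\le p\}$. Thus $\varphi$ inherits (3.1) and (3.2), and Lemma 3.2 applies to it. Its conclusion is (3.7), because $Ny=X_i$ and

$$
N(I-yy^\top)\nabla\varphi(y)=(NN^\top-X_iX_i^\top)g=(I-WW^\top)g=c(W)_i . \qquad∎
$$

#### 3.2.2. Reduction over one sweep

**Lemma 3.4.** *For any column updates satisfying (3.7), the output of Algorithm 2 satisfies (3.3) with*

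$$
a=k_1,\qquad b=\bigl(k_2^{-1}+\sqrt{p-1}\,(\rho+M)\bigr)^{-1}.
$$

*Proof.* Let $D=\bar X-X$. Each column changes once, so summing the first inequality of (3.7) gives $f(X)-f(\bar X)\ge k_1\|D\|^2$.

Fix $i$, and let $W=W^{i-1}$ and $g=\nabla f(W)_i$. By (3.2), $\|g\|\le M$. Apply in turn (3.1), Lemma 3.1 with $\Pi=WW^\top$ and $Z=g$, and (3.7):

$$
\begin{aligned}
\|c(X)_i\|&\le\|(I-XX^\top)g\|+\rho\|W-X\|\\
&\le\|c(W)_i\|+(\rho+M)\|W-X\|\\
&\le k_2^{-1}\|D_i\|+(\rho+M)\|W-X\|.
\end{aligned}
$$

The matrix $W-X$ consists of the first $i-1$ columns of $D$, padded with zeros. Its norm is zero for $i=1$ and at most $\|D\|$ otherwise. The triangle inequality in $\mathbb R^p$ now yields

$$
\|c(X)\|\le k_2^{-1}\|D\|+\sqrt{p-1}\,(\rho+M)\|D\|. \qquad∎
$$

*Remark 3.5.* The order of the columns plays no role. The lemma holds for every sweep that updates each column once, so the order may change between iterations.

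## 4. Convergence analysis

**Theorem 4.1.** *Suppose that Assumption 1.1 holds.*

(a) *Let $\{X^k\}$ be generated by Algorithm 1 from any $X^0\in\mathcal S_{n,p}$. Then $f(X^k)$ is nonincreasing and has a finite limit $f^\ast$. The sequence $\{X^k\}$ has an accumulation point, and every accumulation point is a first-order stationary point of (1.1) with value $f^\ast$.*

(b) *GR and GP with a fixed $\tau>0$ such that $\tau\rho<1$, and Algorithm 2 with any $k_1,k_2>0$, produce feasible points satisfying (2.1). The constants $C_1$ are, respectively,*

$$
\frac{2(\tau^{-1}-\rho)}{(\tau^{-1}+\rho+\theta)^2},\qquad
\frac{\tau^{-1}-\rho}{2(\tau^{-1}+\rho+\theta)^2},\qquad
\frac{k_1k_2^2}{\bigl(1+\sqrt{p-1}\,k_2(2\rho+\theta)\bigr)^2}.
$$

*One GR or GP step per column, as in section 3.2.1, realizes Algorithm 2 with $(k_1,k_2)$ given by (3.5). Hence (a) applies to all these methods.*

*Proof.* (a) By (2.1) and Lemma 2.3,

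$$
f(X^k)-f(X^{k+1})\ge C_1\|c(X^k)\|^2 .
$$

All iterates lie in the compact set $\mathcal S_{n,p}$. Hence $f(X^k)$ decreases to a finite limit $f^\ast$, $c(X^k)\to0$, and an accumulation point exists. By Lemma 2.3, $(X^k)^\top\nabla f(X^k)$ is symmetric for $k\ge1$. By continuity, every accumulation point has value $f^\ast$ and satisfies the hypotheses of Lemma 2.2.

(b) Take $C_1=ab^2$ in Lemmas 3.2 and 3.4, with $M=\rho+\theta$. The claim about the column updates is Lemma 3.3. ∎

The first two constants are those of [6, Lemmas 3.2 and 3.3]. The third is at least as large as the constant

$$
\frac{k_1k_2^2}{\bigl(1+(p-1)k_2((1+\sqrt2)\rho+\sqrt2\,\theta)\bigr)^2}
$$

of [6, Lemma 3.8]. For fixed $k_1$, $k_2$, $\rho>0$, and $\theta$, it is of order $1/p$ rather than $1/p^2$. We also recover [6, Corollary 4.3].

**Corollary 4.2.** *In the setting of Theorem 4.1(a), let $\Omega^\ast$ be the set of first-order stationary points with value $f^\ast$. Then $f(X^k)\ge f^\ast$ for all $k$, and $\operatorname{dist}(X^k,\Omega^\ast)\to0$.*

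*Proof.* The first claim follows from monotonicity. A subsequence staying at a fixed positive distance from $\Omega^\ast$ would have an accumulation point outside $\Omega^\ast$, contrary to Theorem 4.1(a). ∎

## 5. Conclusion

Under the assumptions of [6], the convergence of the framework and of its three instances follows from the polar identity (2.3), the projector inequality (3.4), and the usual descent estimate. The lemmas of section 3 need only (3.1) and (3.2). They therefore also justify the reduction steps for the general smooth objectives of [9], with $M$ taken to be any bound on $\|\nabla f\|_2$ over $\mathcal S_{n,p}$.

As in [6], the theorem concerns accumulation points and does not assert convergence of the whole sequence. It covers Barzilai–Borwein steps and exact column minimization only when they satisfy (2.1) or (3.7).
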